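\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino,natbib,booktabs,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\sfh}{\mathsf{h}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{\bfseries Convex, Geodesically Convex and Invex Programs:\\ Two Exponential Separations}
\author{Claude}
\date{Autonomous unpublished manuscript}

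\begin{document}
\maketitle

\begin{abstract}
Every convex program is geodesically convex, and every geodesically convex program is invex. We show that each step can shrink a formulation exponentially. We compare exact formulations of linear optimization over a polytope, allowing auxiliary variables and arbitrary differentiable inequality constraints that satisfy Slater's condition. Size counts variables and constraints, not the cost of evaluating them. First, some matroid polytopes on $n$ elements have geodesically convex formulations of polynomial size on a Hadamard manifold, while every convex formulation has $2^{\Omega(n)}$ constraints. Second, some four-dimensional polytopes with $2^n$ facets and generic coefficients have invex formulations of size polynomial in $n$, while every geodesically convex formulation has at least $2^{n/2}$ constraints. The upper bounds come from a general construction. It also gives every nondegenerate linear program with $d$ variables, $L$-bit integer coefficients and a bounded, full-dimensional feasible set a geodesically convex formulation of size $(2dL)^{\calO(\log 2d)}$, however many inequalities it has.
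\end{abstract}

\section{Introduction}

The case for generalized convexity is that it lets us model more problems without giving up local certificates of global optimality. \citet{barik2023} organize the subject around the hierarchy
\[
\text{convex}\ \subset\ \text{geodesically convex (g-convex)}\ \subset\ \text{invex}
\]
and propose first-order methods for the largest class. A non-convex function in one of the larger classes does not by itself show that anything has been gained. Geometric programs become convex after a change of variables, and many other problems become convex once variables are added. The relevant comparison is between the best formulations of the same problem in the three classes.

In this paper, we make this comparison for linear optimization over polytopes and find an exponential gap at both steps. Nonpositive curvature lets a few smooth convex constraints do the work of exponentially many linear ones, in a way that is impossible in Euclidean space of any dimension. A Riemannian metric in turn imposes a rigidity of its own, which an invexity kernel avoids.

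\paragraph{Related work.}
\citet{hanson1981} showed that the Karush--Kuhn--Tucker (KKT) conditions are sufficient when the objective and the constraints are invex with a common kernel. \citet{pini1994} related invexity to convexity along curves. \citet{zhang2016} analyzed first-order methods on Hadamard manifolds. G-convex optimization has been used to study moment polytopes \citep{burgisser2019}, and invex relaxations have been proposed for combinatorial estimation problems \citep{barik2022}. \citet{levin2025} study which smooth lifts preserve stationarity and local optimality. \citet{criscitiello2023} show that curvature can obstruct interpolation by g-convex functions.

The smallest size of a \emph{linear} formulation is the extension complexity of \citet{yannakakis1991}; see \citet{fawzi2022} for a survey that includes conic formulations. It is superpolynomial for the traveling salesman polytope \citep{fiorini2015} and exponential for the matching polytope \citep{rothvoss2017}. A recent preprint extends the latter bound to semidefinite formulations \citep{openai2026}. The closest predecessors of our lower bounds are the counting argument of \citet{rothvoss2013} for matroid polytopes and the parameter count of \citet{fiorini2012} for generic polygons. We adapt both ideas. They concern linear formulations, and do not apply directly to arbitrary differentiable constraints, which have infinitely many parameters. Our upper bounds glue together small local descriptions of a polytope. Such descriptions can be far smaller than global ones \citep{ventura2003,walter2019}. We know of no earlier superpolynomial separation between adjacent classes of the hierarchy.

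\paragraph{Summary of contributions}
All statements concern exact formulations with differentiable inequality constraints and a Slater point (Section~\ref{sec:formulations}).
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item We give small invex formulations for systems of linear inequalities of which few are tight at any feasible point (Theorem~\ref{thm:invex}). If the coefficients are short integers, we give small g-convex formulations on Hadamard manifolds (Theorem~\ref{thm:hadamard}).
\item We prove rigidity theorems for convex and g-convex formulations of inequalities that are pairwise tight at a common point (Theorems~\ref{thm:linearize} and~\ref{thm:gram}).
\item We separate g-convex from convex programs with matroid polytopes (Theorem~\ref{thm:matroid}), and invex from g-convex programs with generic four-dimensional polytopes (Theorem~\ref{thm:generic}). Table~\ref{tab:results} lists the bounds.
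\end{enumerate}
These results measure expressive power. The hard instances come from counting arguments, the manifold depends on the instance, and we do not claim that the constraints can be evaluated quickly.

\begin{table}[!ht]
\caption{Size of the smallest formulation in each class.}
\label{tab:results}
\centering
\begin{tabular}{lccc}
\toprule
 & Convex & G-convex & Invex\\
\midrule
Matroids of Theorem~\ref{thm:matroid} ($n$ elements) & $2^{\Omega(n)}$ & $n^{\calO(1)}$ & $n^{\calO(1)}$\\
Polytopes of Theorem~\ref{thm:generic} ($2^n$ facets in $\real^4$) & $\ge 2^{n/2}$ & $\ge 2^{n/2}$ & $n^{\calO(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Formulations}
\label{sec:formulations}

In this section, we define the three kinds of formulation. Throughout, $P\subset\real^d$ is a polytope with nonempty interior, and smooth means $C^\infty$.

\begin{definition}[Formulation]
A formulation of $P$ consists of a manifold $\calC$ without boundary and differentiable maps $\pi:\calC\to\real^d$ and $g:\calC\to\real^m$ such that
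\[
P=\{\pi(x): g(x)\le0\},
\]
and such that some point satisfies all $m$ constraints strictly (Slater's condition). Its size is $\dim\calC+m$.
\end{definition}

For every cost vector $c\in\real^d$, a formulation replaces $\min_{z\in P}\inner{c}{z}$ by
\begin{align}
\label{eq:program}
\min_{x\in\calC}\ \inner{c}{\pi(x)}\quad\text{such that}\quad g_j(x)\le0,\quad j=1,\dots,m .
\end{align}

\begin{definition}[Convex, g-convex and invex formulations]
Let $\mathcal F$ consist of the functions $g_j$ and all functions $\inner{c}{\pi(\cdot)}$. The formulation is
\begin{itemize}
\setlength{\itemsep}{0pt}
\item \emph{convex} if $\calC$ is an open convex subset of a Euclidean space and every $f\in\mathcal F$ is convex;
\item \emph{g-convex} if $\calC$ is a Riemannian manifold in which any two points are joined by a geodesic, and every $f\in\mathcal F$ is convex along every geodesic;
\item \emph{invex} if there is one kernel $\eta(x',x)\in T_x\calC$ with $f(x')-f(x)\ge df_x(\eta(x',x))$ for all $f\in\mathcal F$ and $x,x'\in\calC$.
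\end{itemize}
\end{definition}

A g-convex formulation is invex, with $\eta(x',x)$ the initial velocity of a geodesic from $x$ to $x'$. In all three classes, every KKT point of~\eqref{eq:program} is a global minimizer. Since both $c$ and $-c$ are allowed, $\pi$ is affine along geodesics in the first two classes.

Some regularity is necessary for the comparison to make sense. Write $P=\{z:s_i(z)\ge0\text{ for all }i\}$ with $s_i$ affine. Without differentiability, the single convex constraint $\max_i(-s_i)\le0$ describes $P$. Without Slater's condition, so does $\sum_i\max(-s_i,0)^2\le0$.

\section{Constructions and obstructions}

We first build small invex formulations and then make them g-convex. After that we turn to lower bounds. All proofs are in the appendices.

\subsection{Small invex formulations}

Our constructions keep $m_0$ inequalities as they are and compress the remaining $N$.

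\begin{assumption}[Few tight inequalities]
\label{assum:tight}
The polytope is $P=\{z\in P_0:s_i(z)\ge0,\ i=1,\dots,N\}$, where $P_0$ is given by $m_0\ge 0$ linear inequalities and the functions $s_i(z)=b_i-\inner{a_i}{z}$ are nonconstant. At every point of $P$, at most $r\ge1$ of the $s_i$ vanish.
\end{assumption}

\begin{theorem}[Invex formulations]
\label{thm:invex}
Under Assumption~\ref{assum:tight}, $P$ has an invex formulation on a Euclidean space of size
\[
m_0+d+(2+\log N)^{\calO(\log 2r)} .
\]
The constraints and the kernel are smooth, and the feasible set is compact.
\end{theorem}

The functions in this formulation are convex along the solutions of an equation $\ddot u=0$, $\ddot y=\Phi(u)(\dot u,\dot u)$. Near each vertex, every tight inequality is assigned its own constraint, and the same constraint serves other inequalities elsewhere. The term $\Phi$ moves convexity from one constraint to another where the assignment changes.

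\subsection{Small formulations on Hadamard manifolds}

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. This is the setting of \citet{zhang2016}, and of the constrained g-convex programs in \citet{barik2023}.

\begin{theorem}[G-convex formulations]
\label{thm:hadamard}
Suppose that Assumption~\ref{assum:tight} holds and that all entries of the $a_i$ and $b_i$ are integers of absolute value less than $2^L$. Then $P$ has a g-convex formulation of size
\[
m_0+(2dL)^{\calO(\log 2r)}
\]
on a Hadamard manifold $\real^d\times\mathcal H$. The map $\pi$ is the projection on the first factor, the constraints are smooth, and the feasible set is compact.
\end{theorem}

The size is polynomial for fixed $r$. A nondegenerate linear program has at most $d$ tight inequalities at each feasible point, so we may take $m_0=0$ and $r=d$. The size is then quasi-polynomial.

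The proof realizes $\Phi$ as part of the geodesic equation of a metric that is close to Euclidean on a large ball. The variable $u$ then no longer moves along straight lines. Integrality lets us confine the resulting error to places where the constraints can be made strictly convex.

\subsection{Rigidity of convex and g-convex formulations}

Both lower bounds start from the following fact.

\begin{lemma}[Parallel gradients]
\label{lem:parallel}
If a differentiable g-convex function is affine along a geodesic segment, then its gradient is parallel along that segment.
\end{lemma}

In Euclidean space, a parallel vector field is constant. This lets us replace nonlinear constraints by their tangents.

\begin{theorem}[Rigidity of convex formulations]
\label{thm:linearize}
Let $P$ have a convex formulation with $m$ constraints. Consider two or more linear inequalities that are valid for $P$, any two of which are tight at a common point of $P$. Then there is a polyhedron
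\begin{align}
\label{eq:lp}
P'=\{z\in\real^d:\ Ez+Fy\le e\ \text{ for some }y\in\real^m\},\qquad e\in\real^m,
\end{align}
that contains $P$ and satisfies all these inequalities.
\end{theorem}

On a curved manifold, parallel transport depends on the path, and Theorem~\ref{thm:linearize} fails. Parallel transport still preserves inner products, which gives a weaker conclusion.

\begin{theorem}[Rigidity of g-convex formulations]
\label{thm:gram}
Suppose that any two facets of $P$ intersect and that $P$ has a g-convex formulation with $m$ constraints. Then there is a symmetric matrix $G$ of order $d+m$ with the following property. For every facet, some principal submatrix of $G$ containing the first $d$ indices has a kernel whose projection on the first $d$ coordinates is the normal line of that facet.
\end{theorem}

\section{Applications}

We now combine the upper and lower bounds to obtain the two separations.

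\subsection{Matroid polytopes}

The polytope of a matroid is the convex hull of the indicator vectors of its independent sets. We use a variant of the matroids of \citet{balcan2018}.

Let $n$ be large and $k=\lfloor13n/16\rfloor$. Fix a family $\calB$ of $\lfloor e^{n/500}\rfloor$ subsets of $\{1,\dots,n\}$ such that distinct members satisfy
\begin{align}
\label{eq:design}
|A\cup A'|\le k,\qquad |A\cup A'\cup A''|\ge k+5 .
\end{align}
Independent uniformly random subsets work. The two unions have mean sizes $3n/4$ and $7n/8$, so by Hoeffding's inequality each condition fails with probability at most $e^{-2n/289}$. There are at most $e^{3n/500}$ conditions.

For $J\subseteq\calB$, let $A(J)$ be the union of its members and put $s_J(z)=\sum_{l\in A(J)}(1-z_l)-|J|$. For each subfamily $\calA\subseteq\calB$, define
\[
P_\calA=\Big\{z\in[0,1]^n:\ \sum_lz_l\le k,\quad s_J(z)\ge0\ \text{ for all }J\subseteq\calA\text{ with }1\le|J|\le2\Big\}.
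\]

\begin{theorem}[G-convex versus convex]
\label{thm:matroid}
Every $P_\calA$ is a matroid polytope and has a g-convex formulation of size $n^{\calO(1)}$ on a Hadamard manifold. For all but a fraction $o(1)$ of the subfamilies $\calA$, every convex formulation of $P_\calA$ has more than $e^{n/2000}$ constraints.
\end{theorem}

In particular, no diffeomorphic change of variables turns these small g-convex programs into convex ones.

\subsection{Generic polytopes in dimension four}

The polar of a four-dimensional cyclic polytope with $N$ vertices has $N$ facets, any two of which intersect, and each of its vertices lies on exactly four facets \citep{ziegler1995}. Both properties survive small perturbations. Hence they hold for
\[
P(a)=\{z\in\real^4:\inner{a_i}{z}\le1,\ i=1,\dots,N\}
\]
for all $a$ in some nonempty open set $\mathcal W_N\subset\real^{4N}$.

\begin{theorem}[Invex versus g-convex]
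\label{thm:generic}
Let $N=2^n$ with $n\ge4$. For every $a\in\mathcal W_N$, the polytope $P(a)$ has an invex formulation of size $n^{\calO(1)}$. For all $a\in\mathcal W_N$ outside a proper algebraic subset, every g-convex formulation of $P(a)$ has at least $2^{n/2}$ constraints.
\end{theorem}

The lower bound holds whatever the dimension and curvature of the manifold. The hard polytopes include rational ones, but by Theorem~\ref{thm:hadamard} these need $2^{\Omega(n)}$ bits for some inequality.

\section{Conclusion and future work}

For exact formulations with differentiable constraints and a Slater point, both steps from convex to g-convex to invex programming can save an exponential factor. Several questions remain. We do not know whether the dependence on $r$ in Theorem~\ref{thm:hadamard} can be made polynomial, or whether every matroid polytope has a small g-convex formulation. It would be useful to obtain the first separation on a fixed family of manifolds, such as the positive definite matrices, and the second with $0/1$ polytopes. A further goal is to obtain both with constraints that can be evaluated in polynomial time.

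\appendix

\section{Auxiliary constructions}

\subsection{Penalties}

Fix a smooth convex function $\psi:\real\to\real$ that vanishes on $(-\infty,0]$ and has $\psi'>0$ on $(0,\infty)$. Let $K$ be a compact convex set, possibly empty, and let $S$ be a compact set disjoint from $K$. Each point of $S$ lies outside some closed ball that contains $K$ in its interior. By compactness, finitely many balls $B(c_l,r_l)$ suffice for all of $S$. We call any positive multiple of
\[
\sum_l\psi\big(|x-c_l|^2-r_l^2\big)
\]
a \emph{penalty for $(K,S)$}. It is nonnegative and vanishes near $K$.

The Hessian of the sum is at least $\sum_l\psi'(|x-c_l|^2-r_l^2)\,I$. So a penalty is convex, with Hessian uniformly positive definite on $S$. On a given compact set, the same bound holds for the Riemannian Hessian of every metric sufficiently $C^1$-close to the Euclidean one, because each $|x-c_l|^2$ then has Hessian at least $I$.

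\subsection{A matrix that isolates inequalities}

For a matrix $\Lambda$ and a set $Z$ of rows, let $D(Z)$ be the set of columns that vanish on $Z$.

\begin{lemma}
\label{lem:sketch}
Label the indices $1,\dots,N$ by distinct strings of $B\ge2$ bits. There is a $0/1$ matrix $\Lambda$ with $N$ rows and $M=B^{\calO(\log2r)}$ nonzero columns with the following properties.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] One column is all ones, and the column space $V$ contains every affine function of the labels.
\item[(b)] If $|Z|\le2r$ and $i\in Z$, then some column agrees on $Z$ with the indicator of $i$.
\item[(c)] If $Z_1,\dots,Z_k$ each have at most $r$ elements, then every $q\in V$ that vanishes on $Z_1\cap\dots\cap Z_k$ is a linear combination of the columns in $D(Z_1)\cup\dots\cup D(Z_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Gilbert--Varshamov bound, we can append $\calO(B)$ bits to the labels so that any two differ in at least a quarter of their positions. Let $b=\lceil\log_2 2r\rceil$. The columns of $\Lambda$ are the conjunctions of at most $7b$ literals, evaluated on the extended labels, with zero columns removed. This gives (a) and the bound on $M$.

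Let $1\le|Z|\le2r$. Among any $l\ge2$ labels, some position separates at least a quarter of the pairs, and so leaves at least $l/8$ labels on each side. Hence there is a decision tree of depth at most $\log_{8/7}|Z|\le6b$ with exactly one element of $Z$ at each leaf. Its leaf conjunctions $\iota_i$, $i\in Z$, sum to one and prove (b).

Next we work modulo the span of the columns in $D(Z)$. Consider a monomial of degree greater than $b$ and at most $7b$. Some assignment of its variables does not occur in $Z$. The conjunction for that assignment vanishes on $Z$, and it equals the monomial up to sign and terms of lower degree. So every $q\in V$ is congruent to a combination of monomials of degree at most $b$. For such a monomial $\mu$,
\[
\mu-\sum_{i\in Z}\mu(i)\,\iota_i=\sum_{i\in Z}(\mu-\mu(i))\,\iota_i .
\]
Up to sign, each term on the right is a sum of conjunctions of at most $7b$ literals that vanish on $Z$. Therefore every $q\in V$ is congruent to $\sum_{i\in Z}q_i\iota_i$. This proves (c) for $k=1$, the case $Z=\emptyset$ being trivial.

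For $k>1$, let $Z'=Z_1\cap\dots\cap Z_{k-1}$ and take the $\iota_i$ for the set $Z'\cup Z_k$. Then $q'=\sum_{i\in Z_k}q_i\iota_i$ vanishes on $Z'$, and $q-q'$ vanishes on $Z_k$. Induction completes the proof.
\end{proof}

\subsection{Gluing the local descriptions}
\label{app:glue}

Let Assumption~\ref{assum:tight} hold. We delete duplicates among the $s_i$, and those that vanish nowhere on $P$. This does not change $P$, and we may assume that some $s_i$ remain. Let $\Lambda$ be a matrix from Lemma~\ref{lem:sketch}, with the all-ones column numbered $1$. Let $e_1,\dots,e_M$ be the standard basis of $\real^M$, and put
\[
Y=\ker\Lambda\subseteq\real^M,\qquad U=\real^d\times\real^M .
\]
We write points of $U$ as $u=(p,t)$.

For a vertex $v$ of $P$, let $Z(v)=\{i:s_i(v)=0\}$ and $D(v)=D(Z(v))$. Define
\[
u_v=(v,\tau\mathbf 1_{D(v)}),\qquad \sigma_i(u)=s_i(p)-(\Lambda t)_i .
\]
Then $\sigma_i(u_v)=0$ for $i\in Z(v)$. We fix $\tau>0$ so small that $\sigma_i(u_v)>0$ for $i\notin Z(v)$. Let $u_*$ be the barycenter of the $u_v$, and set
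\[
Q=\conv\{u_v\},\qquad Q_i=Q\cap\{\sigma_i=0\},\qquad K_j=Q\cap\{t_j=0\}.
\]
The set $Q_i$ is the convex hull of the $u_v$ with $i\in Z(v)$. It is nonempty, and
\begin{align}
\label{eq:faces}
Q_i\subseteq K_j\quad\text{whenever }\Lambda_{ij}=1 .
\end{align}

\begin{proposition}
\label{prop:core}
There are a smooth map $h:U\to\real^M$ and a smooth, compactly supported field $\Phi$ of $Y$-valued quadratic forms on $U$ with the following properties.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] $\nabla^2h_j+\Phi_j\succeq0$ on $U$ for every $j$.
\item[(ii)] $(\Lambda h(u))_i+s_i(p)$ is nonnegative on $U$ and vanishes near $Q_i$.
\item[(iii)] For every vertex $v$ there is $y_v\in Y$ with $y_v+h(u_v)\le0$, strictly in the coordinates $D(v)$.
\item[(iv)] There is $y_*\in Y$ with $y_*+h(u_*)<0$ in every coordinate.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Consider the open sets
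\[
O_v=\{u:\ t_j>0\text{ for }j\in D(v),\ \ \sigma_i(u)>0\text{ for }i\notin Z(v)\}\setminus\{u_{v'}:v'\ne v\}.
\]
Each $u_v$ lies in $O_v$. Any other point of $Q$ lies in $O_v$ whenever it is a convex combination with positive weight on $u_v$. So we can choose smooth functions $\chi_v\ge0$, compactly supported in $O_v$, that sum to one near $Q$.

For each $j$, choose a smooth $\rho_j\ge0$, compactly supported in $\{t_j>0\}$, that equals one on $\supp\chi_v$ whenever $j\in D(v)$. Let $k_j$ be a penalty for $(K_j,\supp\rho_j)$ with $k_j\le\tau/2$ on $Q$. For $i\in Z(v)$, let $j(i,v)$ be a column that agrees on $Z(v)$ with the indicator of $i$.

Fix a smooth convex function $\omega$ with $\omega(s)=2-s$ for $s\le1$ and $\omega(s)=0$ for $s\ge3$, and put $\omega_\epsilon(s)=\epsilon\,\omega(s/\epsilon)$. We choose $\epsilon>0$ small after all the choices above, and the constants below do not depend on it. In particular, we require $\sigma_i>4\epsilon$ on $\supp\chi_v$ whenever $i\notin Z(v)$. Define
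\begin{align*}
\kappa(u)&=-t-2\epsilon e_1+\sum_v\chi_v(u)\sum_{i\in Z(v)}\omega_\epsilon(\sigma_i(u))\,e_{j(i,v)},\\
h_j&=\kappa_j+\sqrt\epsilon\,\rho_j\sum_i\sqrt{\sigma_i^2+\epsilon^2}+k_j+k_0 .
\end{align*}
Here $k_0$ is a penalty that vanishes near $Q$ and is chosen last. Let $\Omega$ be an open neighborhood of $Q$ on which $\sum_v\chi_v=1$ and all $\sigma_i>-\epsilon$.

\emph{Proof of (i).} For $i\in Z(v)$, consider the quadratic form
\[
E_{iv}=2\omega_\epsilon'(\sigma_i)\,d\sigma_i\,d\chi_v+\omega_\epsilon(\sigma_i)\nabla^2\chi_v .
\]
It vanishes where $\sigma_i\ge3\epsilon$. In the sums below, $v$ and $v'$ range over the vertices at which $s_i$ vanishes. On $\Omega\cap\{\sigma_i<4\epsilon\}$ the corresponding $\chi_v$ sum to one, so $\sum_vE_{iv}=0$ there. Hence, on $\Omega$,
\[
\nabla^2\kappa=\sum_{i,v}\chi_v\,\omega_\epsilon''(\sigma_i)\,d\sigma_i^2\;e_{j(i,v)}+\sum_{i,v,v'}\chi_{v'}E_{iv}\,\big(e_{j(i,v)}-e_{j(i,v')}\big).
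\]
The vector $\Lambda(e_{j(i,v)}-e_{j(i,v')})$ vanishes on $Z(v)\cap Z(v')$. By Lemma~\ref{lem:sketch}(c), we can write
\[
e_{j(i,v)}-e_{j(i,v')}=c_{ivv'}-y_{ivv'},
\]
with $c_{ivv'}$ supported on $D(v)\cup D(v')$ and $y_{ivv'}\in Y$. Define $\Phi=\sum_{i,v,v'}\chi_{v'}E_{iv}\,y_{ivv'}$ on all of $U$. Then
\[
\nabla^2\kappa_j+\Phi_j\succeq\sum_{i,v,v'}\chi_{v'}E_{iv}\,(c_{ivv'})_j\quad\text{on }\Omega .
\]
The right-hand side vanishes unless $\rho_j=1$. On $\Omega$ we have $|\omega'_\epsilon(\sigma_i)|\le1$ and $0\le\omega_\epsilon(\sigma_i)\le3\epsilon$. So the value of the right-hand side on a unit vector $\xi$ is at least
\[
-C\rho_j\sum_{i:\,|\sigma_i|\le3\epsilon}\big(|d\sigma_i(\xi)|+\epsilon\big).
\]
The function $\sqrt{s^2+\epsilon^2}$ is convex and $1$-Lipschitz, and its second derivative is at least $1/(32\epsilon)$ for $|s|\le3\epsilon$. So the Hessian of the second term of $h_j$, evaluated on $\xi$, is at least
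\[
\frac{\rho_j}{32\sqrt\epsilon}\sum_{i:\,|\sigma_i|\le3\epsilon}d\sigma_i(\xi)^2-C\sqrt\epsilon .
\]
Completing the square shows that the two contributions add up to at least $-C'\sqrt\epsilon$. Both contributions vanish outside $\supp\rho_j$. For small $\epsilon$, the Hessian of $k_j$ absorbs the deficit, and (i) holds on $\Omega$.

The field $\Phi$ and the Hessians of the first two terms of $h_j$ are supported in a compact set $S$. A large penalty $k_0$ for $(Q,S\setminus\Omega)$ gives (i) everywhere.

\emph{Proof of (ii).} Near $Q_i$ we have $\sigma_i<\epsilon$, so $i\in Z(v)$ whenever $\chi_v\ne0$. By the choice of the columns $j(\cdot,v)$,
\[
(\Lambda\kappa)_i+s_i(p)=\sigma_i-2\epsilon+\omega_\epsilon(\sigma_i)=0 .
\]
By~\eqref{eq:faces}, the other terms of $h_j$ vanish near $Q_i$ when $\Lambda_{ij}=1$. Thus $(\Lambda h)_i+s_i$ vanishes near $Q_i$. This function is convex, by (i) and $\Lambda\Phi=0$. Hence it is nonnegative everywhere.

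\emph{Proof of (iii).} Since $\chi_v(u_v)=1$,
\[
\kappa(u_v)=-\tau\mathbf 1_{D(v)}+2\epsilon\Big(\sum_{i\in Z(v)}e_{j(i,v)}-e_1\Big).
\]
The image of the bracket under $\Lambda$ vanishes on $Z(v)$. So the bracket is congruent modulo $Y$ to a fixed vector supported on $D(v)$. For a suitable $y_v\in Y$, the $j$th coordinate of $y_v+h(u_v)$ is then at most $-\tau/2+\calO(\sqrt\epsilon)$ if $j\in D(v)$. It is zero if $j\notin D(v)$, because then $u_v\in K_j$.

\emph{Proof of (iv).} Any two points of $U\times Y$ are joined, over the interval $[0,1]$, by a unique solution of
\begin{align}
\label{eq:curves}
\ddot u=0,\qquad \ddot y=\Phi(u)(\dot u,\dot u).
\end{align}
By (i), each $y_j+h_j(u)$ is convex along these curves. Hence the set of pairs $(u,w)$ with $y+h(u)\le w$ for some $y\in Y$ is convex. Averaging (iii) gives $y\in Y$ with $y+h(u_*)\le0$, strictly on $\bigcup_vD(v)$. Since $P$ has nonempty interior, $\bigcap_vZ(v)=\emptyset$. By Lemma~\ref{lem:sketch}(c), there is a vector $c$ supported on $\bigcup_vD(v)$ with $c-\mathbf 1\in Y$. Adding a small positive multiple of $c-\mathbf 1$ to $y$ gives $y_*$.
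\end{proof}

\section{Proof of Theorems and Lemmas}

\subsection{Proof of Theorem~\ref{thm:invex}}

Label the inequalities by the binary expansions of their indices and apply Proposition~\ref{prop:core}. Fix $R$ with $|u|<R$ on $Q$. On $\calC=U\times Y$, take $\pi(u,y)=p$ and the constraints
\[
y+h(u)\le0,\qquad p\in P_0,\qquad |u|^2\le R^2 .
\]
Along the curves~\eqref{eq:curves}, $\pi$ is affine and all constraints are convex. So they are invex with the initial velocity as common kernel. With $\Delta=u'-u$, this kernel is
\[
\eta\big((u',y'),(u,y)\big)=\Big(\Delta,\ \ y'-y-\int_0^1(1-\theta)\,\Phi(u+\theta\Delta)(\Delta,\Delta)\,d\theta\Big).
\]

At a feasible point, (ii) gives $0\ge(\Lambda(y+h))_i=(\Lambda h)_i\ge-s_i(p)$, so $p\in P$. The image of the feasible set is convex and contains every vertex by (iii), so it equals $P$. The point $(u_*,y_*)$ is a Slater point, since the barycenter of the vertices is interior to $P$.

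On the feasible set, $u$ is bounded and $y$ is bounded above. The equation $\mathbf 1^\top\Lambda y=0$ has positive coefficients, so $y$ is also bounded below. The size is at most $m_0+d+3M+1$. \qed

\subsection{Proof of Theorem~\ref{thm:hadamard}}

Label each inequality by the binary expansions of its coefficients, each shifted by $2^L$. This takes $B=(d+1)(L+1)$ bits. By Lemma~\ref{lem:sketch}(a), there is an affine map $T:\real^d\to\real^M$ with $(\Lambda T(z))_i=s_i(z)$. Apply Proposition~\ref{prop:core} and put $\hat h(u)=h(u)+T(p)$. By (ii), $(\Lambda\hat h)_i$ is nonnegative and vanishes near $Q_i$.

\paragraph{Step 1: making the $j$th coordinate vanish near $K_j$.}
We construct a smooth map $\tilde h$ such that $\tilde h-\hat h$ is $Y$-valued and compactly supported, and $\tilde h_j=0$ near $K_j$ for every $j$.

Write a point $u_0\in Q$ as a convex combination, with positive weights, of points $u_v$, $v\in W$. Near $u_0$, the vector $\Lambda\hat h$ vanishes on $\bigcap_{v\in W}Z(v)$. In Lemma~\ref{lem:sketch}(c), the coefficients can be chosen to depend linearly on $q$. So near $u_0$, the map $\hat h$ is congruent modulo $Y$ to a smooth map supported on the coordinates
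\[
\bigcup_{v\in W}D(v)=\{j:t_j(u_0)>0\}.
\]
Restrict this map to a bounded neighborhood of $u_0$ on which these $t_j$ stay positive. If the neighborhood meets $K_j$, the $j$th coordinate of the map is identically zero. Cover $Q$ by finitely many such neighborhoods, use $\hat h$ itself on $U\setminus Q$, and combine the maps by a partition of unity. The result is $\tilde h$.

Put $\tilde\Phi=\Phi+\nabla^2\hat h-\nabla^2\tilde h$. This field is $Y$-valued and compactly supported, and
\begin{align}
\label{eq:tilde}
\nabla^2\tilde h_j+\tilde\Phi_j\succeq0 .
\end{align}

\paragraph{Step 2: directions in which to add negative curvature.}
We construct finitely many vectors $w_l\in Y$ and smooth compactly supported functions $\zeta_l$ on $U$ such that
\begin{gather}
\supp\zeta_l\cap K_j=\emptyset\quad\text{whenever }(w_l)_j<0,\label{eq:sign}\\
\|\inner{a}{\tilde\Phi(u)}\|^2+\|\inner{a}{\nabla\tilde\Phi(u)}\|^2\le C\sum_l\zeta_l(u)^2\inner{w_l}{a}^2\quad\text{for all }u\in U,\ a\in Y.\label{eq:span}
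\end{gather}

Given $u_0\in\supp\tilde\Phi$, let $J=\{j:u_0\in K_j\}$. Choose an open ball around $u_0$ that misses $K_j$ for $j\notin J$, and on which $\tilde h_j=0$ for $j\in J$. By~\eqref{eq:tilde}, all values $\tilde\Phi(u)(\xi,\xi)$ on this ball lie in the cone $\{w\in Y:w_j\ge0\text{ for }j\in J\}$. Choose vectors in this cone that form a basis of its span. Pair each with a smooth function that is compactly supported in the ball and equals one near $u_0$.

These pairs satisfy~\eqref{eq:sign}. They satisfy~\eqref{eq:span} near $u_0$, because $\tilde\Phi$ and its derivatives take values in the span there. Finitely many points $u_0$ suffice to cover $\supp\tilde\Phi$.

\paragraph{Step 3: the metric.}
Let $\gamma>0$ be small. Constants below do not depend on $\gamma$. Let $\sfh^0$ be the hyperbolic metric of curvature $-\gamma^{1/4}$ on $U$, written in normal coordinates at the origin. Let $\beta(y)$ be a smooth cutoff that equals one for $|y|\le2$ and zero for $|y|\ge3$. Let $\ell(y)=C_0\,\psi(|y|^2-1)$, with $C_0$ a large constant. On $\mathcal H=U\times Y$, define $\sfg=|dy|^2+\sfh$, where $\sfh$ is the quadratic form in $du$ given by
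\[
\sfh=e^{2\gamma\ell(y)}\,\sfh^0+2\beta(y)\Big(\gamma\inner{y}{\tilde\Phi(u)}+\gamma^{3/2}\sum_l\zeta_l(u)^2e^{\inner{w_l}{y}}\,|du|^2\Big).
\]
As $\gamma\to0$, $\sfg$ tends smoothly to the Euclidean metric on compact sets.

Outside a fixed compact set contained in $\{|y|\le3\}$, $\sfg$ equals the warped product $|dy|^2+e^{2\gamma\ell}\sfh^0$. A warped product of two complete manifolds of nonpositive curvature, with a positive convex warping function, is complete and has nonpositive curvature \citep{bishop1969}. So $\sfg$ is a complete metric for small $\gamma$, and it remains to check its curvature on that compact set.

\paragraph{Step 4: nonpositive curvature.}
Fix a point $(u,y)$ of the compact set. For $a\in Y$, put
\[
q(a)=\gamma\,\nabla^2\ell(y)(a,a)+\gamma^{3/2}\sum_l\zeta_l(u)^2\inner{w_l}{a}^2 .
\]
Then
\begin{align}
\label{eq:first}
\|\partial_a\sfh\|+\|\nabla_u\partial_a\sfh\|\le C\gamma^{1/4}\sqrt{q(a)} .
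\end{align}
For $|y|\le2$, this follows from~\eqref{eq:span} and the bound $|\partial_a\ell|^2\le C\,\nabla^2\ell(a,a)$. The latter holds because $\nabla^2\ell\succeq2C_0\psi'(|y|^2-1)I$. For $2\le|y|\le3$, the left-hand side of~\eqref{eq:first} is $\calO(\gamma|a|)$, while $q(a)\ge2C_0\psi'(3)\gamma|a|^2$.

The sectional curvature of the plane spanned by constant vectors $\xi,\xi'$ has the sign of
\begin{align}
\label{eq:curvature}
\partial_\xi\partial_{\xi'}\sfg(\xi,\xi')-\tfrac12\partial_\xi^2\sfg(\xi',\xi')-\tfrac12\partial_{\xi'}^2\sfg(\xi,\xi)
+|\Gamma(\xi,\xi')|_\sfg^2-\inner{\Gamma(\xi,\xi)}{\Gamma(\xi',\xi')}_\sfg ,
\end{align}
where $\Gamma$ denotes the Christoffel symbols. Every plane has a basis $\xi=X+a$, $\xi'=X'+a'$ with $a,a'\in Y$ and with $X,X'\in U$ orthogonal in the Euclidean sense, possibly zero. For our metric, $\Gamma$ vanishes on $Y\times Y$ and $\Gamma(a,X)=\frac12\sfh^{-1}(\partial_a\sfh)X$. Put
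\[
\Xi=|X|\,|X'|,\qquad \Theta=\big(q(a)|X'|^2+q(a')|X|^2\big)^{1/2} .
\]
We expand~\eqref{eq:curvature} by its degree in $(a,a')$. Only degrees zero, one and two occur.

\emph{Degree zero.} This is~\eqref{eq:curvature} for the pair $X,X'$. The metric differs from $|dy|^2+\sfh^0$ by $\calO(\gamma)$ in $C^2$, so this part is at most $-\frac12\gamma^{1/4}\Xi^2$.

\emph{Degree one.} By~\eqref{eq:first}, each term is at most $C\gamma^{1/4}\sqrt{q(a)}\,|X||X'|^2$ or $C\gamma^{1/4}\sqrt{q(a')}\,|X|^2|X'|$. So this part is at most $C\gamma^{1/4}\Xi\Theta$.

\emph{Degree two.} By~\eqref{eq:first}, the products of Christoffel symbols contribute at most $C\gamma^{1/2}\Theta^2$. The remaining terms are
\begin{align}
\label{eq:second}
\partial_a\partial_{a'}\sfh(X,X')-\tfrac12\partial_a^2\sfh(X',X')-\tfrac12\partial_{a'}^2\sfh(X,X).
\end{align}
Consider a summand $\varphi\,\mathsf k$ of $\sfh$, where the function $\varphi$ is convex in $y$ and the form $\mathsf k\succeq\frac12I$ does not depend on $y$. Its contribution to~\eqref{eq:second} is the value of the quadratic form $-\frac12\nabla_y^2\varphi\otimes\mathsf k$ on $a\otimes X'-a'\otimes X$. Since $X\perp X'$, this is at most
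\[
-\tfrac14\big(\partial_a^2\varphi\,|X'|^2+\partial_{a'}^2\varphi\,|X|^2\big).
\]
For $|y|\le2$, every summand of $\sfh$ is of this kind or is linear in $y$. So~\eqref{eq:second} is at most $-c\Theta^2$ for a constant $c>0$. For $2\le|y|\le3$, the summands containing $\beta$ contribute at most $C_1\gamma(|a|^2|X'|^2+|a'|^2|X|^2)$, with $C_1$ independent of $C_0$. If $C_0$ is large, the first summand of $\sfh$ dominates them, and~\eqref{eq:second} is again at most $-c\Theta^2$.

Altogether, \eqref{eq:curvature} is at most
\[
-\tfrac12\gamma^{1/4}\Xi^2+C\gamma^{1/4}\Xi\Theta-(c-C\gamma^{1/2})\Theta^2 .
\]
This is nonpositive for small $\gamma$. Hence $\mathcal H$ is a Hadamard manifold.

\paragraph{Step 5: g-convex functions.}
Fix $R$ with $|u|<R$ on $Q$, and let $\calK\subset\mathcal H$ be the closed Euclidean ball of radius $4R$ around the origin. Put $f_j(u,y)=y_j/\gamma+\tilde h_j(u)$.

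A geodesic $x=(u,y)$ satisfies $\ddot y=\frac12(\nabla_y\sfh)(\dot u,\dot u)$. In $\calK$, it also satisfies $|\ddot u|=o(1)|\dot x|^2$ uniformly as $\gamma\to0$. Where $|y|\le1$, this gives
\[
\ddot f_j=(\tilde\Phi_j+\nabla^2\tilde h_j)(\dot u,\dot u)+d\tilde h_j(\ddot u)+\sqrt\gamma\sum_l\zeta_l^2e^{\inner{w_l}{y}}(w_l)_j\,|\dot u|^2 .
\]
By Step~1 and~\eqref{eq:sign}, $K_j$ has an open neighborhood $N_j$ on which $\tilde h_j=0$, and on which $\zeta_l=0$ whenever $(w_l)_j<0$. Using~\eqref{eq:tilde}, and $|\ddot y|=\calO(\gamma)|\dot x|^2$ for the last case, we obtain
\[
\ddot f_j\ge
\begin{cases}
0&\text{on }N_j\times\{|y|<1\},\\
-o(1)|\dot x|^2&\text{on }\calK\cap\{|y|\le1\},\\
-C|\dot x|^2&\text{on }\calK .
\end{cases}
\]
We now add penalties that do not depend on $\gamma$. Let $\delta>0$ be the smallest margin in the strict inequalities of (iii) and (iv).
\begin{itemize}
\setlength{\itemsep}{0pt}
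\item Let $k'_j$ be a penalty for $\big(K_j\times\{0\},\ \calK\setminus(N_j\times\{|y|<1\})\big)$ with $k'_j<\delta$ on $\calK$.
\item Let $k'_0$ be a large penalty for $\big(Q\times\{0\},\ \calK\cap\{|y|\ge1\}\big)$.
\end{itemize}
For small $\gamma$, the Riemannian Hessian of $f_j+k'_j+k'_0$ is positive semidefinite on $\calK$.

Let $\varrho$ be the Riemannian distance from the origin. For small $\gamma$, we have $\varrho<2R$ on the Euclidean ball of radius $R$, and $\varrho>3R$ outside $\calK$. On a Hadamard manifold, $\varrho^2$ is smooth and proper, with Hessian at least $2\sfg$. Once $\gamma$ is fixed, choose a smooth, convex, nondecreasing function $\psi_\infty$ that vanishes on $(-\infty,4R^2]$. If its derivative is large enough at each point of $[9R^2,\infty)$, then
\[
F_j=f_j+k'_j+k'_0+\psi_\infty(\varrho^2)
\]
is g-convex on all of $\mathcal H$ for every $j$.

\paragraph{Step 6: the formulation.}
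On the product $\real^d\times\mathcal H$, take $\pi(z,u,y)=z$ and the g-convex constraints
\[
F(u,y)-T(z)\le0,\qquad z\in P_0,\qquad \varrho(u,y)^2\le4R^2 .
\]
We have $\Lambda F\ge\Lambda\tilde h=\Lambda\hat h\ge0$. So multiplying the first constraints by $\Lambda$ gives $s_i(z)\ge0$ for all $i$. Hence feasible points have $z\in P$, and the feasible set is compact.

For a vertex $v$, take $z=v$, $u=u_v$ and $y=\gamma\big(y_v+\hat h(u_v)-\tilde h(u_v)\big)$. For small $\gamma$,
\[
F_j(u,y)-T_j(z)=(y_v+h(u_v))_j+k'_j(u,y).
\]
If $j\in D(v)$, this is negative. Otherwise $u_v\in K_j$, so $k'_j(u,y)=0$ for small $\gamma$, and the value is nonpositive. Thus the image of the feasible set contains every vertex. It is convex, because geodesics project to segments, so it equals $P$. The same computation with $u_*$ and $y_*$ gives a Slater point. The size is at most $m_0+2d+3M+1$. \qed

\subsection{Proof of Lemma~\ref{lem:parallel}}

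Let $f$ be affine along the geodesic segment $x_0(\theta)$, and put $X(\theta)=\nabla f(x_0(\theta))$. Every Jacobi field $J$ along the segment comes from a variation through geodesics $x_s$. The quotient $(f\circ x_s-f\circ x_0)/s$ is convex in $\theta$ for $s>0$ and concave for $s<0$. Its limit $\inner{X}{J}$ is therefore affine.

Near any given $\theta$, some Jacobi fields form a frame, so $X$ is smooth. Differentiating twice gives
\[
\inner{X''}{J}+2\inner{X'}{J'}+\inner{X}{J''}=0 .
\]
Choose $J$ with $J(\theta)=0$ and $J'(\theta)$ arbitrary. The Jacobi equation gives $J''(\theta)=0$, and so $X'(\theta)=0$. \qed

\subsection{Proofs of Theorems~\ref{thm:linearize} and~\ref{thm:gram}}

Both proofs use the following setup. Take a g-convex formulation, and valid inequalities $s_i(z)=b_i-\inner{a_i}{z}\ge0$ that are pairwise tight at a common point of $P$. Let $X_i$ be the set of feasible $x$ with $s_i(\pi(x))=0$. These sets intersect pairwise, and each contains every geodesic between two of its points.

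The set $\{(\pi(x),w):x\in\calC,\ w\ge g(x)\}$ is convex. By separation and Slater's condition, there are multipliers $\lambda_{ij}\ge0$ with
\[
s_i(\pi(x))+\sum_j\lambda_{ij}g_j(x)\ge0\quad\text{for all }x\in\calC .
\]
Equality holds on $X_i$. Writing $I(i)=\{j:\lambda_{ij}>0\}$, we conclude that on $X_i$
\begin{align}
\label{eq:kkt}
g_j=0\ \text{ for }j\in I(i),\qquad \sum_l(a_i)_l\nabla\pi_l=\sum_{j\in I(i)}\lambda_{ij}\nabla g_j .
\end{align}
By Lemma~\ref{lem:parallel}, all gradients in~\eqref{eq:kkt} are parallel along geodesics in $X_i$.

\begin{proof}[Proof of Theorem~\ref{thm:linearize}]
Let $j\in I(i)$. On the convex set $X_i$, the function $g_j$ vanishes and has constant gradient. So its tangent affine function is the same at all points of $X_i$. Since the sets $X_i$ intersect pairwise, this tangent is also the same for all $i$ with $j\in I(i)$. Call it $\bar g_j$. If $j$ lies in no $I(i)$, put $\bar g_j=0$.

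Extend $\pi$ affinely to the whole space and let $P'=\pi(\{\bar g\le0\})$. A convex function lies above its tangents, so $P\subseteq P'$. By~\eqref{eq:kkt}, the affine function $s_i\circ\pi+\sum_j\lambda_{ij}\bar g_j$ is identically zero. Hence $s_i\ge0$ on $P'$.

The map $\pi$ is onto, so we can use affine coordinates $(z,y)$ with $z=\pi(x)$. The coefficient matrix of $y$ has rank at most $m$, so $m$ auxiliary variables suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Let the $s_i$ define the facets. Consider the $d+m$ vector fields $\nabla\pi_1,\dots,\nabla\pi_d,-\nabla g_1,\dots,-\nabla g_m$. Say that the first $d$ fields, and the fields $-\nabla g_j$ with $j\in I(i)$, belong to facet $i$.

The inner product of two fields that belong to facet $i$ is constant on $X_i$. If both also belong to facet $i'$, the constants agree, because $X_i$ meets $X_{i'}$. Let $G$ be the matrix of these constants, with zeros in the entries left undefined.

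The principal submatrix for the fields of facet $i$ is their Gram matrix at every point of $X_i$. Its kernel consists of the pairs $(a,\mu)$ for which $\inner{a}{\pi}-\sum_{j\in I(i)}\mu_jg_j$ has zero gradient throughout $X_i$. By~\eqref{eq:kkt}, the kernel contains a pair with $a=a_i$. For any pair in the kernel, the function is constant on $X_i$, where its terms $g_j$ vanish. So $\inner{a}{\cdot}$ is constant on the facet $\pi(X_i)$, and $a$ is a multiple of $a_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matroid}}

By~\eqref{eq:design}, each member of $\calB$ has at least five elements outside the union of any two others. In particular, $P_\calA$ contains the origin and the unit vectors, so it has nonempty interior.

\paragraph{Few tight inequalities.}
Let $z\in P_\calA$. The function $J\mapsto s_J(z)$ is submodular on the subsets of $\calA$ and vanishes at $\emptyset$. If $|J|\in\{3,4\}$, then $s_J(z)\ge(k+5)-k-4>0$. Call $J\subseteq\calA$ tight if $|J|\le2$ and $s_J(z)=0$. If $J$ and $J'$ are tight, then
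\[
s_{J\cup J'}(z)\le-s_{J\cap J'}(z)\le0,
\]
so $J\cup J'$ is tight. Hence there is a largest tight set $J_z$, and at most three of the inequalities $s_J\ge0$ are tight at $z$. Theorem~\ref{thm:hadamard}, with $m_0=2n+1$, $r=3$ and $L=\calO(\log n)$, gives the g-convex formulation.

\paragraph{The matroid.}
Call $I$ independent if $\mathbf 1_I\in P_\calA$. Subsets of independent sets are independent. Let $I$ be a maximal independent subset of a set $S$. We claim that $\sum_{l\in S}z_l\le|I|$ for all $z\in P_\calA$.

This is clear if $|I|=k$. Otherwise, maximality gives $S\setminus I\subseteq A(J)$ for $J=J_{\mathbf 1_I}$. Since $J$ is tight at $\mathbf 1_I$,
\[
\sum_{l\in S}z_l\le\sum_{l\in A(J)}z_l+|S\setminus A(J)|\le|I\cap A(J)|+|I\setminus A(J)|=|I| .
\]
By the claim, all maximal independent subsets of $S$ have the same size, so the independent sets form a matroid. The claim also shows that $P_\calA$ satisfies all rank inequalities. Together with nonnegativity, these describe the matroid polytope \citep{edmonds1970}. So $P_\calA$ is that polytope.

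\paragraph{The lower bound.}
Let $|\calA|\ge2$, and take distinct $A,A'\in\calA$. Remove from $A\cup A'$ one element of $A\setminus A'$ and one of $A'\setminus A$. The remaining set is independent, and both $s_{\{A\}}$ and $s_{\{A'\}}$ vanish at its indicator. So Theorem~\ref{thm:linearize} applies to the inequalities $s_{\{A\}}\ge0$, $A\in\calA$.

Suppose that $P_\calA$ has a convex formulation with at most $m=\lfloor e^{n/2000}\rfloor$ constraints. After adding trivial constraints, we obtain a polyhedron $P'$ of the form~\eqref{eq:lp}. Members of $\calB\setminus\calA$ are independent, while $s_{\{A\}}(\mathbf 1_A)=-1$. Therefore
\[
\calA=\{A\in\calB:\mathbf 1_A\notin P'\}.
\]

It remains to count the subfamilies of this form. By Farkas' lemma and Cramer's rule, whether $z\in P'$ is determined by the signs of the minors of the matrix $[F,\ e-Ez]$. Over all $z=\mathbf 1_A$, $A\in\calB$, these are at most $2^{2m+1}|\calB|$ polynomials of degree at most $m$ in the $m(m+n+1)$ entries of $(E,F,e)$.

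A family of $K$ real polynomials of degree at most $\Delta$ in $\nu$ variables has at most $(C\Delta K)^\nu$ sign patterns in $\{-,0,+\}^K$, for an absolute constant $C$ \citep{warren1968,pollack1993}. So at most $2^{\calO((m+n)^3)}$ subfamilies arise. Since $(m+n)^3=o(|\calB|)$, they form a fraction $o(1)$ of all $2^{|\calB|}$ subfamilies. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

The upper bound is Theorem~\ref{thm:invex} with $m_0=0$ and $d=r=4$.

Suppose that $P(a)$ has a g-convex formulation with $m<2^{n/2}$ constraints. By Theorem~\ref{thm:gram}, the lines $\real a_1,\dots,\real a_N$ are determined by a symmetric matrix of order $m+4$ and a choice of $N$ principal submatrices. There are finitely many choices of $m$ and of the index sets of the submatrices. For each choice, the lines are a semialgebraic function of the matrix. Allowing one more parameter for the length of each $a_i$, the possible $a$ lie in a semialgebraic set of dimension at most
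\[
\binom{m+5}{2}+N\le\tfrac12(\sqrt N+5)^2+N<4N,
\]
where we used $N\ge16$. A semialgebraic set of dimension less than $4N$ is contained in a proper algebraic subset of $\real^{4N}$. \qed

\end{document}
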